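# Unsplittable Stable Marriage Beyond the Fractional Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral Gale-Shapley algorithm of Dean, Goemans and Immorlica places each job on one machine, at least as well as in any fractional stable assignment, and congests each machine by at most the largest job size $p_{max}$. We extend this theorem in two separate directions. In both, an unsplittable job blocks only if it fits within a machine's original capacity alongside the jobs that machine prefers. This is the condition of McDermid and Manlove, and it gives a weaker notion of stability than the original one.

First, we replace the fractional benchmark by all feasible stable assignments in which a prescribed set of jobs is unsplit. We match this benchmark in polynomial time, with a congestion bound that depends only on the job sizes and is optimal when the unsplittable sizes include 1. The original theorem is the case of the empty set. When all jobs are unsplittable and there are only two sizes, the bound is still $p_{max}-1$.

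Second, we show that on $m$ machines the total congestion can be brought down to $(1-\varepsilon)m\,p_{max}$, for a very small absolute constant $\varepsilon>0$. Each machine remains congested by less than $p_{max}$, and the fractional guarantee holds for capacities lowered by $8\varepsilon p_{max}$.

## 1 Introduction

A residency match must place doctors in hospitals so that no doctor and hospital would rather contract privately. For single doctors the algorithm of Gale and Shapley [8] does this, and it gives every doctor the best hospital available to him or her in any stable matching. Couples complicate matters even if both partners always apply to the same hospital. A couple is then an applicant of size 2, which has a claim on a hospital if the hospital can find room for both partners. McDermid and Manlove [13] showed that under this definition a stable matching may fail to exist, and that deciding existence is NP-complete.

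Dean, Goemans and Immorlica [6] studied applicants of arbitrary sizes, in the language of jobs and machines. They allow a machine to be *congested*, or filled beyond its capacity, by one job. Their algorithm places each job at least as well as in any *fractional* stable assignment, in analogy with the rounding theorem of Shmoys and Tardos [16]. Cseh and Dean [5] gave a linear-time version with congestion at most $p_{max}-1$ for integral data. They also showed how to minimize total congestion in the model of [6], where it can be as large as $m(p_{max}-1)$.

Later work has treated more general preferences. For couples who may work in different hospitals, Nguyen and Vohra [15] restore stability by changing each capacity by at most two. Wu, Xu and Biró [17] reduce this to one. If positions may only be added, they show that two per hospital and $m$ in total suffice, and that both bounds are tight. Finding such solutions is PPAD-hard [4]. These theorems do not compare the outcome with the stable matchings of the original market.

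We return to the model of [6] and address each half of its guarantee.

The first half concerns the jobs. The linear program of Shmoys and Tardos is a relaxation, so their solution costs no more than any feasible unsplit one. The ordinal counterpart of this statement is false: the algorithm of [6] can leave out a job that is assigned in the only feasible stable unsplit assignment (Example 1). In Section 3 we give an algorithm that does at least as well, for every job, as all such assignments at once, and we show that its congestion bound is tight. For the residency match with inseparable couples, one extra position per hospital yields a stable matching that every applicant likes at least as much as every stable matching of the original market.

The second half concerns congestion. The bound $m(p_{max}-1)$ cannot be improved under the stability notion of [6]. In Section 4 we show that under the blocking condition of [13] it can be improved by a constant factor. The constant is tiny, and the result is an improvement only when $p_{max}>1/\varepsilon$. We also show that total congestion $m(p_{max}-1)/2$ can be unavoidable. We do not improve the bound for the most congested machine.

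Both algorithms let small jobs pass beneath a rejected large job. The resulting tension between wasted capacity and priorities was studied, without congestion, by Delacrétaz [7].

## 2 The Model

There are $n$ jobs and $m$ machines. Job $i$ has integral size $p_i\ge1$, and machine $j$ has integral capacity $c_j\ge 0$. Each job and each machine strictly ranks its mutually acceptable partners. We say that $k$ is *above* $i$ at $j$ if $j$ prefers $k$ to $i$. Every job's list ends with a dummy machine $\emptyset$ of unlimited capacity, which stands for being unassigned and is not counted among the $m$ machines.

An assignment $x$ places an amount $x_{ij}\ge0$ of job $i$ on each machine $j$ of its list, with $\sum_j x_{ij}=p_i$. The *congestion* of $j$ is $\max(0,\sum_i x_{ij}-c_j)$, and $x$ is *feasible* if no machine is congested. The *room* for $i$ at $j$ is
$$r_j(i)=c_j-\sum_{k\text{ above }i\text{ at }j}x_{kj}.$$

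**Definition 1.** An unsplit assignment *dominates* $x$ if every job likes its machine at least as much as each machine on which $x$ places part of it.

### 2.1 Fractional Assignment

A *fractional stable assignment* [2] is a feasible real-valued $x$ in which $x_{ij}=r_j(i)$ or $x_{ij}=0>r_j(i)$ whenever part of $i$ is on a machine it likes less than $j$. By feasibility the second case never occurs, so the condition says that $i$ already uses all of its room at $j$.

We use the following form of the usual first-rejection argument. It allows real capacities.

**Lemma 1.** *Suppose machines refuse jobs one at a time. Suppose that whenever $j$ refuses $i$, there is a set of jobs above $i$ at $j$, of total size at least $c_j$, each already refused by all machines it prefers to $j$. Then no fractional stable assignment places any part of a job on a machine that refuses it.*

*Proof.* Let $x$ be a fractional stable assignment, and consider the first refusal of some $i$ by some $j$ with $x_{ij}>0$. No part of a job $k$ in the given set is on a machine that $k$ prefers to $j$. No part is on a worse machine either, since $x_{ij}>0$ implies $r_j(k)>x_{kj}$. So the whole set is on $j$, together with part of $i$. This contradicts feasibility. ∎

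### 2.2 Unsplit Assignment

Let each job be declared either *rigid* or *divisible*. Its *quantum* $q_i$ is $p_i$ if it is rigid and $1$ if it is divisible. We now consider assignments with integral amounts in which every rigid job is unsplit.

**Definition 2.** A pair $(i,j)$ *blocks* $x$ if part of $i$ is on a machine it likes less than $j$, and $r_j(i)-x_{ij}\ge q_i$. An assignment with no blocking pair is *stable*.

As in [5, 6], stability refers to the original capacities even when machines are congested. If all jobs are divisible, this is the stability notion of [5]. If all are rigid, the feasible stable assignments are those of [13].

*Example 1.* One machine of capacity 2 ranks three jobs $i_1,i_2,i_3$ in this order, and their sizes are $1,2,1$. If all are rigid, the only feasible stable assignment accepts $i_1$ and $i_3$. The algorithm of [6] accepts $i_1$ and $i_2$ and rejects $i_3$.

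## 3 A Gale-Shapley Algorithm for Rigid Jobs

A machine should reject a job only when no later proposals could make that job fit. Later proposals can help a job, since they may push out a large job above it. The following quantity accounts for this.

Fix a machine $j$ and a set $H$ of jobs. The *need* $N_H(i)$ of job $i$ is computed by a scan. Start a counter at $t=q_i$ and visit the jobs of $H$ above $i$, from worst to best. At job $k$, add $p_k$ to $t$ if $q_k\le t$, and skip $k$ otherwise. The need is the final value of $t$.

Each step of the scan is a nondecreasing function of $t$ and never lowers $t$. Hence the need cannot decrease if we enlarge $H$ or start from a larger counter.

In our algorithm, unassigned jobs propose down their lists as usual. A machine $j$ adds each proposer to the set $H$ that it holds. Then, as long as some $k\in H$ has $N_H(k)>c_j$, it rejects one such job. There are at most $n(m+1)$ proposals, so the running time is polynomial.

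**Lemma 2.** *Once $j$ has rejected $i$, the inequality $N_H(i)>c_j$ holds for the rest of the algorithm.*

*Proof.* Only the removal of a job $k$ above $i$ could lower the need. If the scan of $i$ skipped $k$, nothing changes. Otherwise the scan reached $k$ with counter at least $q_k$. With $k$ removed it continues from that value, and so it ends at no less than $N_H(k)>c_j$. ∎

Let $S$ be the set of distinct sizes of rigid jobs. Let $d$ be the largest size of a divisible job, with $d=1$ if there is none.

**Theorem 1.** *The algorithm computes a stable unsplit assignment that dominates every feasible stable assignment, for the capacities $c$ or any smaller ones. Each machine is congested by at most*
$$(d-1)+\sum_{s\in S}(s-1).$$
*If all jobs are rigid, the smallest size may be omitted from the sum.*

*Proof.* We begin with stability. If $i$ prefers $j$ to its final machine, then $j$ has rejected $i$. The need of $i$ is at most $q_i$ plus the load above $i$, so Lemma 2 gives $r_j(i)<q_i$.

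Next let $x$ be feasible and stable for capacities $c'\le c$, and measure room with respect to $x$ and $c'$. Suppose some job $i$ is rejected by a machine $j$ with $x_{ij}>0$, and take the first such rejection. Then $x$ places no part of any job currently held by $j$ on a machine that the job prefers to $j$.

We claim that throughout the scan of $i$, the counter is at most the room at $j$ for the job last visited. At the start, $q_i\le x_{ij}\le r_j(i)$. When the scan reaches $k$ with counter $t$, induction gives $r_j(k)-x_{kj}\ge t$. This proves the claim if $k$ is skipped. Otherwise $q_k\le t$, and since $(k,j)$ does not block $x$, no part of $k$ is on a machine worse than $j$. Hence $x_{kj}=p_k$ and $r_j(k)\ge t+p_k$, as required. It follows that $N_H(i)\le c'_j\le c_j$, contradicting the rejection. So the output dominates $x$.

Finally we bound the congestion. Run the scans of all jobs held by $j$ together, moving from the worst job to the best. Let $M$ be the largest counter so far, and let $P$ be the total size of the jobs passed. After the worst job, $P-M\le d-1$. At each later job $k$ there are two cases.

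- If $q_k\le M$, then $M$ and $P$ both grow by $p_k$.
- If $q_k>M$, then $k$ is rigid and all earlier scans skip it. The new value of $M$ is $p_k$, and $P-M$ grows by the old value of $M$, which is at most $p_k-1$.

Since $M$ never decreases, the second case occurs at most once for each size in $S$. If all jobs are rigid, it never occurs for the smallest size. At the end $M\le c_j$, which gives the bound. ∎

If all jobs are divisible, the need of $i$ is one more than the load above it. We then recover the algorithm of [6], in the form given in [5], with congestion $p_{max}-1$. Lemma 1 extends its guarantee to real-valued assignments.

In general, Theorem 1 gives a guarantee of the Shmoys-Tardos kind against the integral optimum. For any costs that are nondecreasing along each job's list, the output costs no more than any feasible stable assignment.

With two sizes, the new benchmark requires no additional congestion, and the output is stable for the enlarged capacities as well.

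**Corollary 1.** *Suppose all jobs are rigid and there are at most two sizes. Then the output is feasible and stable for some capacities $\hat c$ with $c_j\le\hat c_j\le c_j+p_{max}-1$. It dominates every feasible stable assignment for $c$.*

*Proof.* Let $\hat c_j$ be the larger of $c_j$ and the load of $j$. A pair $(i,j)$ that blocks for $\hat c$ does not block for $c$, so the jobs held below $i$ have total size at least $p_i$. Either one of them has size at least $p_i$, or all have the smaller size and the scan of the worst one counts them all. In both cases some held job's scan reaches the position of $i$ with counter at least $p_i$. That job has need at least $N_H(i)>c_j$, which is impossible. ∎

We can also meet the old and new benchmarks together.

**Corollary 2.** *If all jobs are rigid, running the algorithm with capacities $c_j+p_{max}-1$ gives a stable assignment that dominates every feasible stable assignment and every fractional stable assignment for $c$. Each machine exceeds $c_j$ by at most $p_{max}-1+\sum_{s\in S}(s-1)$.*

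*Proof.* A job whose need exceeds $c_j+p_{max}-1$ has load at least $c_j$ above it. Now apply Theorem 1 and Lemma 1. ∎

The sum over sizes is unavoidable, even for assignments that are not required to be stable.

**Theorem 2.** *Let $d\ge1$, and let $S$ be a finite set of positive integers that is empty or contains $1$. There is an instance with rigid sizes in $S$ and divisible sizes at most $d$ in which every unsplit assignment dominating all feasible stable assignments congests some machine by at least $(d-1)+\sum_{s\in S}(s-1)$. The bound of Corollary 2 is also tight when $1\in S$.*

*Proof.* If $S\subseteq\{1\}$, take one machine of capacity 1 and one divisible job of size $d$. Otherwise let $S=\{1=s_0<\dots<s_k=s\}$.

A *switch* consists of two machines $a,b$ of capacity $s$ and three rigid jobs $X,y,u$ of sizes $s,1,1$. The lists are
$$X:(a,b),\quad y:(b,a),\quad u:(b,j_0),\quad a:(y,X),\quad b:(X,y,u),$$
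where $j_0$ is a machine common to all switches. The switch is *off* when all three jobs have their first choices and *on* when all have their second choices. Neither state has a blocking pair involving $a$ or $b$.

Give $j_0$ capacity $s$, attach $s-1$ switches, and let $j_0$ rank their jobs $u$ first. It then ranks a set $H$ of jobs that accept only $j_0$. First comes a job of size $s$. Then, for $t=k,\dots,1$, come $s_t-1-s_{t-1}$ unit jobs followed by a job of size $s_{t-1}$. Replace the very last job, which has size 1, by a divisible job of size $d$. The total size of $H$ is $s+(d-1)+\sum_t(s_t-1)$.

Apply the recursion for $M$ from the proof of Theorem 1. It gives $M=s_t-1$ after segment $t$, and $M=s$ at the end. Hence every $i\in H$ has $N_H(i)\le s$.

Given $i\in H$, turn on $s-N_H(i)$ switches and fill the rest of $j_0$ greedily in order of preference. This is a feasible stable assignment. The greedy procedure retraces the scan of $i$ backwards: it accepts the counted jobs, rejects the skipped ones, and reaches $i$ with room $q_i$. So part of $i$ is on $j_0$. A dominating assignment must therefore place all of $H$ on $j_0$.

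For Corollary 2, take $d=1$ and capacity $s+1$, use $s$ switches, and put two jobs of size $s$ at the head of $H$. The second of these gets one unit of $j_0$ in a fractional stable assignment with all switches off. Every other job of $H$ has need at most $s$ and is handled as before. ∎

## 4 Reducing the Total Congestion

From now on all jobs are rigid. Consider $m$ machines of capacity 1, each wanted only by its own job of size $p_{max}$. Any assignment that is stable in the sense of [6], or that dominates the fractional stable assignment, has total congestion $m(p_{max}-1)$. So both requirements must be relaxed if the total is to decrease.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for every fixed rational $\varepsilon\in(0,\varepsilon_0]$. Every instance with rigid jobs has a stable unsplit assignment such that*

1. *each machine is congested by at most $p_{max}-1$;*
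2. *the total congestion is at most $(1-\varepsilon)m\,p_{max}$;*
3. *it dominates every fractional stable assignment for the capacities $\max(0,c_j-8\varepsilon p_{max})$.*

*It can be found in expected polynomial time in the real-RAM model.*

Simply lowering the capacities and running the algorithm of [6] does not work. A machine may be left slightly under capacity, and small jobs then block. If it takes those jobs back, other machines fall short in turn. We arrange that only a small fraction of the machines fall short, and we keep enough freedom to choose them so that they barely interfere with one another.

### 4.1 Choosing Machines That Do Not Interfere

We use two known results.

- **The Komlós bound**, proved by Guo, Fang and Lu [9]. There is an absolute constant $\kappa$, which we take to be an integer, such that any vectors of Euclidean norm at most 1 have a signed sum with $\ell_\infty$ norm at most $\kappa$. For a suitable $\kappa$, the signs can be found in polynomial time in the real-RAM model [10].
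- **Independent transversals.** In a graph of maximum degree at most $\Delta$, given disjoint vertex sets of size at least $8\Delta$, one can choose one vertex from each so that no two chosen vertices are adjacent. This follows from the local lemma [1], and takes expected polynomial time [14].

The proof below uses repeated halving, a standard device in discrepancy theory (see [12]). Put $C=3\kappa$.

**Lemma 3.** *For each $\gamma\in(0,1)$ there is an $L$ with the following property. Let $(a_{vu})$ be a nonnegative square matrix with zero diagonal and column sums at most 1. Write $a_U(v)=\sum_{u\in U}a_{vu}$, and let $a(v)$ be the full row sum. Given disjoint blocks of indices, each of size at least $L$, there is a set $T$ consisting of one index from each block such that*
$$a_T(v)\le\gamma a(v)+C\ \text{ for all }v,\qquad a_T(v)\le\gamma a(v)+\gamma\ \text{ for }v\in T.$$

*Proof.* Let $\theta=(\gamma/C)^2$ and $\Delta=\lceil(1+2C/\gamma)/\theta\rceil$. Choose $t$ with $2^{-t}\le\gamma/2$, let $L=2^t\cdot8\Delta$, and trim every block to size $L$.

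Obtain $b$ from $a$ by replacing the entries larger than $\theta$ with zero. Let $w_u$ be column $u$ of $a$ stacked on column $u$ of $b/\sqrt\theta$. Then $\|w_u\|_2\le\sqrt2$.

Pair up the indices within each block, and apply the Komlós bound to the differences of paired vectors. The signs select one index from each pair. In every coordinate, the selected sum is at most half the previous sum plus $\sqrt2\kappa$. After $t$ such rounds the errors add up to less than $C$. The surviving set $U$ has $8\Delta$ indices in each block, and
$$a_U(v)\le\tfrac\gamma2a(v)+C,\qquad b_U(v)\le\tfrac\gamma2a(v)+\gamma.$$

If $a(v)\ge2C/\gamma$, then $a_U(v)\le\gamma a(v)$ already. Join each remaining $v$ to every $u$ with $a_{vu}>\theta$. This graph has maximum degree at most $\Delta$, so there is an independent transversal $T\subseteq U$. For $v\in T$ with $a(v)<2C/\gamma$ we have $a_T(v)=b_T(v)\le b_U(v)$. Both bounds follow. ∎

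Take $L$ for $\gamma=1/64$, and note that $L\ge24$. Set
$$\xi=\frac1{4L},\qquad \varepsilon_0=\frac{\xi}{16(16C+1)},\qquad D=16\varepsilon,\qquad \alpha=1-\frac D2.$$
Rescale sizes and capacities so that $p_{max}=1$. A job is *small* if its size is at most $D$, and *big* otherwise.

### 4.2 Proposals

The first stage is a Gale-Shapley process with target loads $c_j+\alpha$, in which big jobs may be split. Each machine's list is divided into three consecutive parts: *open*, *waiting* and *barred*. Initially all jobs are open. They always remain open at $\emptyset$.

The *home* of a small job $i$ is the first machine on its list at which it is open. Its *claims* are the machines before its home at which it is waiting; if there are more than eight, only the first eight count. If $i$ has $k_i$ claims, it contributes $(1-k_i/8)p_i$ to its home. Let $G_j$ be the total size of the small jobs with a claim at $j$.

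A big job $i$ has a *front* $f(i)$, which is a machine at which it is open. It starts entirely on its first choice, which is its front. Later it contributes amounts $x_{ij}$, summing to $p_i$, to its front and to those earlier machines at which it is still open. Each such earlier machine is a *relay* for $i$. The job $i$ will always be the last open job of its relay, so a machine is a relay for at most one job. We say that the relay *points* to $f(i)$.

Let $V_j$ be the sum of all contributions to $j$, and call $j$ *overfull* if $V_j>c_j+\alpha$. We repeat the following steps, using (d) only when no other step applies.

- **(a)** If $G_j\ge2D$, bar the last waiting job at $j$.
- **(b)** If $j$ is overfull and is not a relay, it *refuses* its last open job $i$. If $i$ is big and $f(i)=j$, advance $f(i)$ to the next machine at which $i$ is open, so that $j$ becomes a relay. Otherwise make $i$ waiting at $j$.
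- **(c)** If $j$ is a relay for $i$ and $x_{ij}=0$, make $i$ waiting at $j$.
- **(d)** Take a cycle of pointers, or a path of pointers from an overfull relay to a machine that is not a relay. Each relay on it passes the same amount of its job to that job's front. Pass as much as possible, keeping all amounts nonnegative and, for a path, keeping $V_j\ge c_j+\alpha$ at its first relay.

Step (d) is the usual augmentation for stable allocations (see [2, 5]). Steps (a) to (c) occur $O(mn)$ times. Each use of (d) either enables (c) or reduces the number of overfull relays. So the process ends after polynomially many steps. At the end $V_j\le c_j+\alpha$ and $G_j<2D$ for all $j$, and the pointers form a forest.

A step (a), (b) or (c) at one machine never lowers $V$ or $G$ at another. This is because homes only move down a job's list, and a claim disappears only when that machine bars the job. At the machine itself, such a step removes at most one small job from $V$ or $G$. Step (d) lowers $V$ only at the first relay of a path. The following therefore hold throughout.

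- **(I1)** Every relay has $V_j\ge c_j+\alpha$.
- **(I2)** A machine with a job that is not open has $V_j\ge c_j+\alpha-D$.
- **(I3)** A machine with a barred job has $G_j\ge D$.

Call a machine *selective* if it is a relay or has a job that is not open.

### 4.3 Rounding the Big Jobs

We round along the forest, in the tradition of [3, 11]. The parent of a relay is the machine it points to. The roots are the other machines, including $\emptyset$. Let $\sigma_j$ be the amount that relay $j$ holds of the job for which it is a relay, and put $h_j=1-\sigma_j$.

Process the machines from the leaves upward, marking some relays as *needy*. At machine $j$, as long as the ungrouped needy children $k$ have $\sum h_k>1/4$, form a *group* from a minimal set of them with this property. Let $\ell_j\le1/4$ be the sum of $h_k$ over the needy children left ungrouped. If $j$ is a relay and $\sigma_j+\ell_j>1-\xi$, mark it needy.

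A needy relay has $h_j<\ell_j+\xi\le1/2$. Hence no two needy relays share a job, and every group has $\sum h_k\le1$.

The *family* of a needy relay $k$ consists of $k$ and the families of its ungrouped needy children. The sum of $h_j-\ell_j$ over this family telescopes to $h_k$, and every term is less than $\xi$. The *block* of a group consists of all $j$ in its members' families with $h_j>\ell_j$. Each block therefore has more than $1/(4\xi)=L$ machines, and the blocks are disjoint.

Suppose we choose one *donor* from each block. The donor and its ancestors, up to and including the member of the group, are said to *yield*. Every needy relay that does not yield receives the whole of its job. All other big jobs go entirely to their fronts. Let $V'_j$ be the resulting value of $V_j$.

**Lemma 4.** *For any choice of donors, every root has $V'_j\ge V_j-1/4$, and every donor has $V'_j\ge c_j-D/2$. Every selective machine that is not a donor has $V'_j\ge c_j+\xi-D/2$.*

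*Proof.* Consider the big jobs whose front is $j$. If a needy child $k$ receives such a job, $j$ loses at most $h_k$. If $k$ yields it, $j$ gains at least $1-h_k$. On all other such jobs, $j$ loses nothing.

Each group has a yielding member, so its net effect on $j$ is at least $1-\sum h_k\ge0$. The net effect of the ungrouped needy children is at least $-\ell_j$, and at least $1-\ell_j$ if one of them yields. In addition, a relay loses $\sigma_j$ unless it receives its job. The total loss of $j$ is therefore at most

- $\ell_j\le1/4$ for a root, or a needy relay that does not yield;
- $\ell_j+\sigma_j\le1-\xi$ for a relay that is not needy;
- $\ell_j+\sigma_j-1\le1/4$ for a yielding relay that is not a donor;
- $\ell_j+\sigma_j=1-(h_j-\ell_j)<1$ for a donor.

The lemma now follows from (I1) and (I2). ∎

### 4.4 Placing the Small Jobs

Each small job goes to the first donor before its home at which it is waiting. If there is no such donor, it goes home. It remains to choose the donors.

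*Proof of Theorem 3.* Call a small job $i$ a *resident* of its home if $k_i<8$. Let $R_v=\sum(k_i/8)p_i$, summed over the residents of $v$. For distinct machines $u$ and $v$, let $a_{vu}$ be the total size of the small jobs that have a claim at $u$ and either have a claim at $v$ or reside at $v$.

Since $G_j<2D$ for all $j$, the column sums of $a$ are at most $16D$, and $a(v)\le8R_v+14D$. Apply Lemma 3 to $a/(16D)$ to choose the set $T$ of donors. Then $|T|\le m/L$, and
$$a_T(v)\le R_v+\tfrac D4+16CD\ \text{ for all }v,\qquad a_T(v)\le R_v+\tfrac D2\ \text{ for }v\in T.$$

The *core* of $v$ consists of the big jobs placed on $v$ and the residents that stay. All core jobs are open at $v$. If no resident left, the core would have size $V'_v+R_v$.

A resident that leaves goes to one of its claims. So does a job that has a claim at a donor $v$ and is placed elsewhere. Hence the residents leaving $v$, together with the claimants missing from $v$ when $v$ is a donor, have total size at most $a_T(v)$. By Lemma 4 and the inequality $\xi\ge(16C+1)D$:

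- a selective machine that is not a donor has a core of size at least $c_v$;
- a donor has a core of size at least $c_v-D$;
- at a donor, the core and the claimants placed there have total size at least $c_v-D+G_v$.

*Stability.* Suppose $i$ prefers $v$ to its machine. Then $i$ is not open at $v$, or $v$ is a relay for $i$. So $v$ is selective and its whole core is above $i$. If $v$ is not a donor, there is no room for $i$. If $v$ is a donor and $i$ is big, the room is at most $D<p_i$. If $v$ is a donor and $i$ is small, then $i$ must be barred at $v$. In that case $G_v\ge D$ by (I3), and all claimants are above $i$, so again there is no room.

*Total congestion.* Let $\lambda_j$ be the load of machine $j$. The sum $\sum_j\lambda_j$ can exceed $\sum_jV_j$ for three reasons.

- Big jobs may move off the root $\emptyset$. This adds at most $1/4$.
- Small jobs were discounted. The discounts total $\sum_i(k_i/8)p_i=\sum_jG_j/8\le Dm/4$.
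- Residents of $\emptyset$ may move to donors. This adds at most $2D|T|$.

On the other hand, $\min(\lambda_j,c_j)\ge V_j-\alpha$ when $j$ is not a donor. This is clear if $\lambda_j\ge c_j$. Otherwise $j$ is not selective, so it is a root, and $\lambda_j\ge V_j-1/4-D/4-16CD\ge V_j-\alpha$. For a donor, $\min(\lambda_j,c_j)\ge c_j-D\ge V_j-\alpha-D$. The total congestion is therefore
$$\sum_j\bigl(\lambda_j-\min(\lambda_j,c_j)\bigr)\le\alpha m+\frac14+\frac{Dm}4+\frac{3Dm}L\le\Bigl(1-\frac D8\Bigr)m+\frac14.$$

*Individual congestion.* While some machine $j$ has load at least $c_j+1$, let it refuse its worst job, and move that job to the next machine on its list. The remaining load on $j$ is at least $c_j$ and lies above the refused job. So there is no room at $j$ for that job or for any job below it, and the room for jobs above it is unchanged. Stability is thus preserved.

The congestion of $j$ falls by the size of the job, and that of the next machine rises by no more. So the total does not increase. After at most $mn$ moves, every congestion is less than 1. In the original integral units this is statement 1.

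*Dominance.* Whenever $j$ refuses $i$, in step (b) or in the last procedure, the jobs above $i$ that contribute to $j$ have total size at least $\max(0,c_j-D/2)$. Each of them has been refused by all machines it prefers to $j$. At the end, every job has been refused by all machines it prefers to its own. Since $D/2=8\varepsilon$, Lemma 1 gives statement 3.

*The additive term.* Run the whole procedure on $\lceil4/D\rceil$ disjoint copies of the instance, and keep the copy with the least total congestion. Stability and statements 1 and 3 hold in each copy. The chosen copy has total congestion at most $(1-D/8)m+D/16\le(1-\varepsilon)m$, which is statement 2. ∎

The factor $1-\varepsilon$ cannot be replaced by any constant below $1/2$.

**Theorem 4.** *For every $p\ge2$ and every even $m$, there is an instance with rigid jobs of sizes $1$ and $p$ in which every stable assignment has total congestion at least $m(p-1)/2$.*

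*Proof.* By taking disjoint copies, it suffices to treat $m=2$. Both machines have capacity $p$. There is a set $U$ of $p-1$ unit jobs with list $(1,2)$, and a set $W$ of $p$ unit jobs with list $(2,1)$. One job $b$ of size $p$ accepts only machine 1. Machine 1 ranks $W$, then $b$, then $U$. Machine 2 ranks $U$, then $W$.

Every unit job always has room at its second choice, so all unit jobs are assigned. If $b$ is unassigned, the total load is $2p-1$ and some machine is under capacity. That machine must hold every unit job that ranks it first. It cannot be machine 2, since $|W|=p$. So machine 1 holds exactly $U$, and $b$ blocks. Hence $b$ is assigned, and the total load is $3p-1$ against a total capacity of $2p$. ∎

## 5 Conclusion

We have extended the job guarantee of [6] to benchmarks with unsplittable jobs, with a tight congestion bound. Separately, we have shown that total congestion can be kept a constant factor below $m\,p_{max}$ once a job must fit in order to block. Several questions remain.

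*Maximum congestion:* With rigid jobs, can every machine be congested by at most $(1-\varepsilon)p_{max}$? Theorem 4 gives a lower bound of $(p_{max}-1)/2$.

*The right constant:* The constant in Theorem 3 is far too small to be of practical use. It would be interesting to know whether Theorem 4 is tight, even for sizes 1 and 2.

*Enlarged capacities:* The assignment in Corollary 1 remains stable when each capacity is raised to the actual load. We have not proved this for the assignment in Theorem 3, and we do not know whether its bound can be attained under that stronger requirement.
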